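\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\textbf{Maximal Relevance with Few Negative Couplings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relevance of a learning machine is the entropy $H[E]$ of its energy distribution. Duranthon, Marsili and Xie observed that it can be raised substantially by reversing a few couplings of the mean field ferromagnet. We determine how far this effect can go. For fully connected Ising models of $n$ spins, with couplings $\pm J$ and no fields, we find up to an additive constant the largest relevance that at most $F$ negative couplings allow, for every $F$. When $F=n^a$ and $J$ is optimised, the maximum of $H[E]/\log n$ has four regimes: it tends to $3/4+a/2$, $1/2+a$, $3/2$ and $2a-2$, with break points at $a=1/2$, $1$ and $7/4$. When the entropy per spin is fixed strictly between $0$ and $\log 2$, and $F$ is below a small multiple of $n^2$, the maximum is $\frac12\log n+\log\min(F,n)+O(1)$. In that setting an explicit architecture with fewer than $n/4$ negative couplings has exponent $3/2$, and a larger exponent requires a positive fraction of all couplings to be negative.
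\end{abstract}

\section{Introduction}

A learning machine assigns to each of its internal states $\bs$ a probability $p(\bs)$, and hence a coding cost, or {\em energy}, $E_{\bs}=-\log p(\bs)$. The mean of the energy is the entropy $H[\bs]$, called the {\em resolution}. The entropy $H[E]$ of its distribution is called the {\em relevance}. It has been proposed that efficient representations maximise the relevance at a given resolution; see Ref.~\cite{cjmrs} and the review~\cite{MR}.

Duranthon, Marsili and Xie~\cite{DMX} asked which architectures make the relevance large. Their test ground is the family
\begin{equation}
\label{model}
p(\bs)=\frac1Z e^{JQ(\bs)},\qquad Q(\bs)=\sum_{i<j}\sigma_{ij}s_is_j,\qquad \bs\in\{\pm1\}^n,
\end{equation}
with signs $\sigma_{ij}=\pm1$ and $J>0$. They measure relevance and resolution by $h_E=H[E]/\log n$ and $h_s=H[\bs]/(n\log2)$. For the ferromagnet they show that $h_E$ tends to $1/2$ away from the critical point and to $3/4$ at it. For their {\em star model}, in which $n/2$ couplings of one spin are reversed, they estimate $1$ and $5/4$. Their best architecture, the {\em nested model}, has of the order of $n^2$ negative couplings and a numerical estimate $h_E\approx1.57$. In exact enumerations for small $n$, the optimal machines are nearly ferromagnetic, with the negative couplings attached to a few spins.

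Reversing $F$ couplings changes $\log Z$ by at most $2JF$. For $J=O(1/n)$ and $F=o(n^2)$ the free energy per spin is therefore that of the ferromagnet. A main conclusion of Ref.~\cite{DMX} is that such sub-extensive features can nevertheless change $h_E$. This raises the question of how much relevance $F$ negative couplings can produce, and where they should be placed.

We answer this question up to an additive constant. First, we prove an upper bound that holds for all signs and all $J$. Second, we match it with three architectures. A single star is optimal up to $F\approx\sqrt n$. A {\em cascade} of stars of different sizes is optimal from there to $F\approx n^{7/4}$. With fewer negative couplings than the star model, it reaches $h_E\to3/2$ at every fixed $h_s\in(0,1)$. Beyond $F\approx n^{7/4}$ it pays to freeze most of the spins and to tune the remaining ones. We know of no earlier bound on the relevance in terms of the number of negative couplings.

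Fluctuations in the ferromagnet are classical~\cite{EN}, and Ref.~\cite{DM} extends them to approximately regular non-negative couplings. Here the couplings are signed and may be very irregular. Our upper bound draws on three known ideas: separating a low rank interaction from a remainder of small norm~\cite{KLR}, bounding the mean field error by a Frobenius norm~\cite{LMY}, and running the dynamics within one phase~\cite{LLP}. Our third architecture starts from the circle of equilibrium states of a Hopfield model with two rotationally invariant patterns~\cite{BvEN}. We deform it so that the energy varies along the circle. The angle then acts as a hidden variable in the sense of Schwab {\em et al.}~\cite{SNM}.

Section~\ref{results} states the results and Section~\ref{arch} describes the architectures. The proofs of the propositions are in the appendices.

\section{Relevance and negative couplings}
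\label{results}

We call the pairs with $\sigma_{ij}=-1$ {\em links}. Let $A$ be their adjacency matrix, $d_i$ the number of links of spin $i$, and $d=\max_id_i$. Then
\begin{equation}
\label{QMN}
Q=\frac{M^2-n}{2}-2N,\qquad M=\sum_is_i,\qquad N=\frac12\bs^TA\bs .
\end{equation}
Since $E=\log Z-JQ$, the relevance is the entropy of the integer $Q$. It is invariant under the gauge transformations $\sigma_{ij}\to\tau_i\sigma_{ij}\tau_j$ with $\tau_i=\pm1$, so links may be counted in whichever gauge makes them fewest.

We write $\beta=nJ$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\begin{theorem}
\label{main}
Let $\mathcal R(n,F)$ be the supremum of $H[E]$ over all $J>0$ and all models~(\ref{model}) with at most $F$ links. Uniformly in $n$ and $F$,
\begin{equation}
\label{four}
\mathcal R(n,F)=O(1)+\begin{cases}
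\frac34\log n+\frac12\log F & 1\le F\le n^{1/2},\\[2pt]
\frac12\log n+\log F & n^{1/2}\le F\le n,\\[2pt]
\frac32\log n & n\le F\le n^{7/4},\\[2pt]
2\log (F/n) & n^{7/4}\le F\le n(n-1)/2 .
\end{cases}
\end{equation}
\end{theorem}

Theorem~\ref{main} gives the highest point of the curves $h_E(h_s)$. Optimal Learning Machines are defined in Ref.~\cite{DMX} at a prescribed resolution, and there only two regimes survive.

\begin{theorem}
\label{fixed}
There is an absolute $c>0$ with the following property. Let $0<\eta<1/2$, $n\ge n_0(\eta)$, $1\le F\le c\eta n^2$ and $h\in[\eta,1-\eta]$. Over the models with at most $F$ links and $h_s=h$,
\begin{equation}
\label{two}
\max H[E]=\frac12\log n+\log\min(F,n)+O_\eta(1).
\end{equation}
One explicit choice of signs, which depends only on $n$ and $F$, achieves this for all $h$. If $F\le n$, every such model within $t$ nats of the maximum has $1+d\ge c_\eta e^{-2t}F$.
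\end{theorem}

The last statement says that, for $1\ll F\le n$, an optimal machine puts a positive fraction of its links on a single spin. This is an asymptotic counterpart of the inhomogeneity seen in the enumerations of Ref.~\cite{DMX}.

The upper bounds in both theorems come from one dichotomy, proved in Appendix~\ref{appU}.

\begin{proposition}
\label{upper}
For $F\ge1$ and $J>0$, every model with at most $F$ links satisfies at least one of
\begin{itemize}
\item[a)] $H[E]\le\log\min\{n^{3/2},\,n^{3/4}F^{1/2}+n^{1/2}F\}+C$;
\item[b)] $H[\bs]\le CF/n$ and $H[E]\le2\log(F/n)+C$.
\end{itemize}
If $F\le n$ and $h_s\le1-\eta$, then also
\begin{equation}
\label{hub}
H[E]\le\frac12\log\big[nF(1+d)\big]+C_\eta .
\end{equation}
\end{proposition}

The larger of the bounds on $H[E]$ in {\em a)} and {\em b)} is the right hand side of Eq.~(\ref{four}). Under the assumptions of Theorem~\ref{fixed} the resolution is too large for {\em b)}. The upper bound in Eq.~(\ref{two}) then follows from {\em a)} if $F>n$, and from Eq.~(\ref{hub}) and $d\le F$ if $F\le n$. Comparing Eqs.~(\ref{two}) and~(\ref{hub}) gives the last statement of Theorem~\ref{fixed}. It remains to construct machines that reach these bounds.

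\section{Three optimal architectures}
\label{arch}

The propositions of this Section are proved in Appendix~\ref{appL}.

\subsection{The star model}

In a star, one spin, the centre, is linked to $\ell$ other spins, the leaves.

\begin{proposition}
\label{star}
If the links form one star with $1\le\ell\le n/2$ leaves, then $H[E]\ge\log(n^{3/4}\ell^{1/2})-C$ at $J=1/n$. For every $J$ this model has $H[E]\le\frac54\log n+C$, and $H[E]\le\log n+C_\eta$ if $h_s\le1-\eta$.
\end{proposition}

Taking $\ell=F$ gives the first line of Eq.~(\ref{four}). Taking $\ell=\lfloor n/2\rfloor$ confirms the exponent $5/4$ estimated in Ref.~\cite{DMX}. It also shows that the star is not optimal for its number of links.

\subsection{The cascade model}

In the ordered phase $|M|$ spreads over about $\sqrt n$ values, and consecutive values of $M^2/2$ are a distance of order $n$ apart. The links can use $N$ to fill these gaps. Flipping the centre of a star moves $N$ by an amount proportional to the number of leaves, so stars of sizes $1,2,4,\ldots$ act as binary digits. These digits are biased, because the centres are magnetised. The bias can be suppressed by repeating the small stars, which costs few links.

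Let $r=\lfloor\log_2\min(F,n)\rfloor-3$. The links of the {\em cascade model} form disjoint stars:
\begin{equation}
\text{$j$ stars with $2^{r-j}$ leaves each, for every } j=1,\ldots,r.
\end{equation}
If $r<1$ there are no links. Otherwise their number $L=2^{r+1}-r-2$ lies between $\min(F,n)/32$ and $\min(F,n)/4$, and at least half of the spins have no link.

\begin{proposition}
\label{cascade}
For $n\ge n_0(\eta)$, each $h_s\in[\eta,1-\eta]$ is attained by the cascade model at a value of $J$ for which $H[E]\ge\frac12\log n+\log\min(F,n)-C_\eta$.
\end{proposition}

This completes Theorem~\ref{fixed} and gives the second and third lines of Eq.~(\ref{four}).

\subsection{The ring model}
\label{secring}

At low temperature most spins freeze, but a spin that is linked to half of the frozen ones feels no net field from them. With $F$ links one can set free of the order of $F/n$ spins in this way.

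Let $F\ge n^{7/4}$, with $n$ large, and pick an even $k$ with $F/(4n)\le k\le F/(3n)$. Divide the spins into a group $\mathcal I_1$ of size $k$, a group $\mathcal I_2$ of size $k$ or $k+1$, and a group $\mathcal I_3$ of even size $n_3\ge n/2$, which we split into pairs. Choose the signs as follows, all random choices being independent.
\begin{itemize}
\item Within $\mathcal I_2$ and within $\mathcal I_3$, $\sigma_{ij}=1$.
\item Between $\mathcal I_1$ and $\mathcal I_2$, the $\sigma_{ij}$ are fair signs.
\item For $i\notin\mathcal I_3$ and each pair $\{j,j'\}$ of $\mathcal I_3$, $\sigma_{ij}=-\sigma_{ij'}$ is a fair sign.
\item Within $\mathcal I_1$, $\sigma_{ij}$ has mean $\xi_i^T\Gamma^{-1}\xi_j/\beta_1$.
\end{itemize}
The vectors $\xi_i\in\mathbb R^2$, the $2\times2$ matrix $\Gamma$ and the constant $\beta_1$ are specified in Appendix~\ref{appL}. They give $\mathcal I_1$ a circle of mean field states with equal free energies and different energies. Every link has an end outside $\mathcal I_3$, so there are at most $3kn\le F$ links.

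\begin{proposition}
\label{ring}
For some realisation of these signs, $H[E]\ge2\log(F/n)-C$ and $H[\bs]\ge cF/n$ at $J=\beta_1/k$.
\end{proposition}

This gives the last line of Eq.~(\ref{four}) and completes Theorem~\ref{main}. It also shows that both inequalities in case {\em b)} of Proposition~\ref{upper} are sharp up to the constants.

\section{Conclusion}

Within the family~(\ref{model}), the effect of sub-extensive frustration has an exact limit. At a fixed resolution $h_s\in(0,1)$, reversing $o(n^2)$ couplings can raise $h_E$ from $1/2$ to $3/2$ and no further, and the whole gain is available with $O(n)$ reversals. If the resolution is free, the relevance stays on this plateau until $F\approx n^{7/4}$ and then grows again. For instance, $n^{9/5}$ links give $h_E\to1.6$, above the estimate for the nested model, although $h_s$ then tends to zero.

We have not determined the maximum at fixed $h_s$ when the density of links exceeds the threshold in Theorem~\ref{fixed}. In particular we do not compute the exponent of the nested model. The additive constants have not been optimised, so the results do not rank architectures at the small sizes accessible to enumeration.

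\appendix

\section{The upper bound}
\label{appU}

We prove Proposition~\ref{upper}. We may assume that $n$ is large. We may also assume that $F\le c_0n^2$ for a small constant $c_0\le1/32$. Otherwise {\em b)} holds, because $H[\bs]\le n\log2$ and $Q$ takes at most $n^2$ values.

Comparison with a two-sided geometric distribution shows that, for an integer valued $X$ and any real $x$,
\begin{equation}
\label{maxent}
H[X]\le\log\big(1+\av{|X-x|}\big)+C .
\end{equation}

\paragraph{Low temperature}

Let $\beta\ge20$ and $K=\{i:d_i>n/8\}$, so that $|K|\le16F/n$. Define $g(x)=x^2/2$ for $x\ge n/2$ and $g(x)=nx/2-n^2/8$ for $x\le n/2$, and put
\[
\tilde p(\bs)\propto e^{J[g(M)-2N]} .
\]
Comparing each state with the all-plus state gives
\begin{equation}
\label{ordered}
p(|M|<n/2),\ \ \tilde p(M<n/2)\ \le\ 2^ne^{-J(3n^2/8-4F)}\le e^{-n}.
\end{equation}
The two measures agree when conditioned on $M\ge n/2$, and $p$ is symmetric under $\bs\to-\bs$. So the laws of the unordered pair $\{\bs,-\bs\}$ under $p$ and $\tilde p$ differ by at most $2e^{-n}$ in total variation.

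Under $\tilde p$, the mean of $s_i$ given the other spins is the hyperbolic tangent of the field
\[
J\left[\frac{g(M-s_i+1)-g(M-s_i-1)}2-2(A\bs)_i\right].
\]
Since $g'\ge n/2$, this field is at least $\beta/4$ for $i\notin K$, in every state. Since $g'$ is $1$-Lipschitz, flipping another spin changes it by at most $6J$. Such a flip therefore changes the conditional probability of $s_i=1$ by at most $3J$ if $i\in K$, and by at most $12Je^{-\beta/2}$ if $i\notin K$.

Suppose first that $J|K|\le1/8$. The sum of these changes over $i$ is at most $3/8+12\beta e^{-\beta/2}\le1/2$. By path coupling, a heat bath update of a uniformly chosen spin contracts the expected Hamming distance by the factor $1-1/(2n)$. The spectral gap is then at least $1/(2n)$ \cite[Theorems 14.6 and 13.1]{LP}. In other words, for every function $X$,
\[
{\rm Var}_{\tilde p}\,X\le2\sum_i\av{{\rm Var}(X\,|\,s_j,\,j\ne i)}_{\tilde p}.
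\]
Thus the variances of $Q$ and $N$ are at most $2n^3$ and $2\sum_id_i^2\le4Fd$. The absolute magnetisation of any set of spins has variance at most $2n$. These functions are even and bounded by $n^2$, so Eq.~(\ref{maxent}) gives, under $p$,
\begin{equation}
\label{low}
H[Q]\le\tfrac32\log n+C,\qquad H[M]\le\tfrac12\log n+C,\qquad H[N]\le\tfrac12\log[F(1+d)]+C .
\end{equation}
Since $H[Q]\le H[M]+H[N]$ and $d\le F$, both {\em a)} and Eq.~(\ref{hub}) follow.

Suppose instead that $J|K|>1/8$, so that $|K|\ge1$ and $n/\beta=1/J<8|K|$. Under $\tilde p$, a spin outside $K$ is negative with probability at most $e^{-\beta/2}$, and its entropy is at most $C/\beta$. The entropies of $p$ and $\tilde p$ differ by $O(1)$, by the total variation bound. Hence
\[
H[\bs]\le|K|\log2+Cn/\beta+C\le C|K| .
\]
Now $E\ge0$ has mean $H[\bs]$ and $Q=(\log Z-E)/J$, so Eq.~(\ref{maxent}) gives
\begin{equation}
\label{HsJ}
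H[Q]\le\log\big(1+H[\bs]/J\big)+C .
\end{equation}
The right hand side is at most $2\log|K|+C$, which proves {\em b)}. If $F\le n$, then $H[E]\le H[\bs]\le C$ in this case, so Eq.~(\ref{hub}) holds too.

\paragraph{High temperature and the critical region}

Let $\beta\le20$ and $B=2JA$. The squared Frobenius norm of $B$ is at most $8J^2F\le3200c_0$, which is as small as we wish. Introduce $u=JM+\sqrt J\zeta$, with $\zeta$ an independent standard Gaussian. The joint law is
\begin{equation}
\label{HS}
p(u,\bs)\propto\exp\left(-\frac{u^2}{2J}+uM-\frac12\bs^TB\bs\right).
\end{equation}
By contraction, the mean field equations $f_i=u-(Bm)_i$, $m_i=\tanh f_i$ have a unique solution, which is smooth and odd in $u$. Let $\mu_u$ be the product measure with means $m_i(u)$, and let $y=\bs-m$. Expanding the quadratic form,
\[
p(u,\bs)\propto e^{-V(u)}\mu_u(\bs)\,e^{-y^TBy/2},\qquad
V=\frac{u^2}{2J}-\sum_i\log\cosh f_i-\frac12m^TBm ,
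\]
and differentiation gives $dV/du=u/J-\sum_im_i$.

Under $\mu_u$ the $y_i$ are independent, centred and bounded, and $B$ has zero diagonal. The Hanson--Wright inequality~\cite{RV} then states that
\[
\mu_u(|y^TBy|>x)\le2\exp\left[-c\min\left(x^2/\|B\|_{\rm F}^2,\ x/\|B\|_{\rm op}\right)\right].
\]
For small $c_0$ this gives $\mu_u(e^{-y^TBy})\le2$, while $\mu_u(e^{-y^TBy/2})\ge1$ by Jensen's inequality. So the density of $u$ is proportional to $e^{-V}$ up to a factor between $1$ and $\sqrt2$. Moreover, by the Cauchy--Schwarz inequality, every function $X$ satisfies
\begin{equation}
\label{CS}
\av{|X|\ \big|\ u}\le\sqrt{2\mu_u(X^2)} .
\end{equation}

We next show that $V$ is strongly convex in $v=u^2$. The row sums of $B$ are at most $40$, and those of $B^2$ are at most $8J^2F\le1/2$. With $D={\rm diag}(1-m_i^2)$, the Neumann series shows that $(1+BD)^{-1}$ has norm at most $82$ on $\ell^\infty$. Differentiating the mean field equations gives $(1+BD)f'=(1,\ldots,1)^T$. For $j\ge2$ it gives $(1+BD)f^{(j)}=-BP_j$, where the $i$-th entry of $P_j$ is a fixed polynomial in $m_i,f_i',\ldots,f_i^{(j-1)}$. By induction, $|m_i^{(j)}(u)|\le C$ for all $i$, all real $u$ and $j\le4$.

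The odd function $\gamma(u)=n^{-1}\sum_im_i-\tanh u$ satisfies $|\gamma|\le4JF/n\le80c_0$. The Landau--Kolmogorov inequality $\|\gamma'''\|_\infty\le C\|\gamma\|_\infty^{1/4}\|\gamma^{(4)}\|_\infty^{3/4}$ yields $\|\gamma'''\|_\infty\le Cc_0^{1/4}$. For any smooth odd $\psi$ and $u=\sqrt v>0$,
\[
\frac d{dv}\frac{\psi(u)}u=\frac1{2u^3}\int_0^ux\psi''(x)\,dx .
\]
For $\psi=\gamma$ this is at most $\|\gamma'''\|_\infty/6$ in absolute value. For $\psi=\tanh$ it is at most $-c$ on $0<u\le21$. Since
\[
\frac{dV}{dv}=\frac1{2J}-\frac n2\,\frac{\tanh u+\gamma(u)}u ,
\]
a small enough $c_0$ ensures that $d^2V/dv^2\ge cn$ on $[0,21^2]$.

Let $v_*=u_*^2$, with $u_*\ge0$, minimise $V$ on this interval. We claim that
\begin{equation}
\label{vconc}
\av{|u^2-v_*|}\le C/\sqrt n .
\end{equation}
The event $|u|>21$ requires $|\zeta|>\sqrt{n/20}$, and its contribution is exponentially small. On $[0,21^2]$ the density of $v$ is proportional to $v^{-1/2}e^{-V}$ up to a bounded factor, and $e^{-V+cn(v-v_*)^2/2}$ does not increase as $v$ moves away from $v_*$. Comparison with a half Gaussian bounds the conditional mean of $|v-v_*|$ by $C/\sqrt n$ on $v\ge v_*$, where $v^{-1/2}$ decreases. The same holds on $[v_*/2,v_*]$, where $v^{-1/2}$ varies by a bounded factor. Finally, comparison with $[3v_*/4,v_*]$ shows that $[0,v_*/2]$ has probability at most $Ce^{-cnv_*^2}$. It contributes at most $Cv_*e^{-cnv_*^2}\le C/\sqrt n$. This proves Eq.~(\ref{vconc}).

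Under $\mu_u$, the variance of $Q$ is at most $n^3$ by the Efron--Stein inequality. Its mean $q(u)=\sum_{i<j}\sigma_{ij}m_im_j$ is even and satisfies $|q'(u)|\le Cn^2|u|$, because $|m_i|\le C|u|$ and $|m_i'|\le C$. Eqs.~(\ref{CS}) and~(\ref{vconc}) give
\[
\av{|Q-q(u_*)|}\le\sqrt{2n^3}+Cn^2\av{|u^2-v_*|}\le Cn^{3/2}.
\]
Hence $H[Q]\le\frac32\log n+C$, which is {\em a)} when $F\ge n$.

\paragraph{At most $n$ links}

It remains to treat $\beta\le20$ and $F\le n$. Let $p_0$ be the ferromagnet with the same $J$, with averages $\av{\cdot}_0$. Since $|2JN|\le40$, we have $p\le Cp_0$. Apply Eq.~(\ref{vconc}) to $p_0$ and put $w=u_*+n^{-1/4}$. Then $\av{u^2}_0\le Cw^2$. Also $\av{\big||u|-u_*\big|}_0\le C/(w\sqrt n)$, because $\big||u|-u_*\big|$ is bounded both by $|v-v_*|^{1/2}$ and by $|v-v_*|/u_*$.

Given $u$, the spins under $p_0$ are independent with mean $\tanh u$. The product of the terms of $N$ for two distinct links has conditional mean $\tanh^2u$ or $\tanh^4u$. Therefore
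\[
\av{\big||M|-n\tanh u_*\big|}_0\le C\sqrt n/w,\qquad \av{N^2}_0\le F+CF^2w^2 .
\]
By $p\le Cp_0$ and Eq.~(\ref{maxent}),
\begin{equation}
\label{HMHN}
H[M]\le\log(\sqrt n/w)+C,\qquad H[N]\le\log(\sqrt F+Fw)+C .
\end{equation}
Adding these bounds and using $w\ge n^{-1/4}$ proves {\em a)}.

To prove Eq.~(\ref{hub}), note that $Z\ge2^n$ by Jensen's inequality. So
\[
n\log2-H[\bs]\le J\av Q\le J\left(\tfrac12\av{M^2}+2F\right)\le Cnw^2 .
\]
If $h_s\le1-\eta$, then $w^2\ge c\eta$ and $H[M]\le\frac12\log n+C_\eta$. Under $p_0$ and given $u$, the variance of $N$ is at most $\sum_id_i^2\le2Fd$, and its mean is an $F$-Lipschitz function of $u^2$. By Eq.~(\ref{vconc}), the mean distance of $N$ from a suitable constant is at most $\sqrt{2Fd}+CF/\sqrt n\le C\sqrt{F(1+d)}$. Using $p\le Cp_0$ and Eq.~(\ref{maxent}) once more gives Eq.~(\ref{hub}). \hfill$\square$

\section{The three spin models}
\label{appL}

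Throughout, $n$ is large. We use two elementary facts. First, let $P$ and $P_1$ be the laws of $Q$ under $p$ and under a reference measure $p_1$. Jensen's inequality gives $\sum_qP(q)\log[P_1(q)^2/P(q)]\le\log\sum_qP_1(q)^2$. With the data processing inequality, this becomes
\begin{equation}
\label{coll}
H[Q]\ge-\log\pi-2D_{\rm KL}(p\|p_1).
\end{equation}
Here $\pi=\sum_qP_1(q)^2$ is the probability that two independent draws $\bs,\bs'$ from $p_1$ have the same $Q$.

Second, let $X$ be a sum of $L$ independent, finitely valued variables bounded by $4$. Suppose that at least $\kappa L$ of them have no atom larger than $1-\kappa$. Then
\begin{equation}
\label{local}
\Pr(X=x)\le C_\kappa L^{-1/2}e^{-c(x-\av X)^2/L}.
\end{equation}
To see this, split the variables into two groups that share the non-degenerate ones as evenly as possible. If $X=x$, the sum of one group is at least $|x-\av X|/2$ away from its mean, and Hoeffding's inequality~\cite{Hoeffding} gives the exponential factor. The sum of the other group has atoms at most $C_\kappa L^{-1/2}$. This follows from the Kolmogorov--Rogozin inequality~\cite{Rogozin}, by which a sum of independent variables with largest atoms $a_i$ has atoms at most $C[\sum_i(1-a_i)]^{-1/2}$.

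For the star and the cascade, $|N|\le n$ and $\beta$ is bounded. So $p\le Cp_0$, and we apply Eq.~(\ref{coll}) with the ferromagnet $p_0$ as reference.

\paragraph{The star model (Proposition~\ref{star})}

Let $s_1$ be the centre and $S$ the sum of the leaves, so that $N=s_1S$. At $J=1/n$, Stirling's formula gives $p_0(M=x)\le Cn^{-3/4}$ for all $x$, and $p_0(|M|>n/2)\le Ce^{-cn}$. Given $M$, the number of positive leaves is hypergeometric. If $|M|\le n/2$, its atoms are at most $C/\sqrt\ell$. By Hoeffding's inequality for sampling without replacement, $|S-\ell M/n|\le n^{3/5}$ except with probability $2e^{-n^{1/5}}$. The exceptional events contribute negligibly to $\pi$.

Outside them, with $\alpha=2\ell/n\le1$,
\[
\left|\,2Q+n+\alpha^2-(s_1M-\alpha)^2\right|\le4n^{3/5}.
\]
So, given a draw $\bs'$ with magnetisation $M'$, the equation $Q(\bs)=Q(\bs')$ leaves at most $C[1+n^{3/5}/(1+|M'|)]$ values for $(s_1,M)$. Each of them determines $S$, and each resulting triple has probability at most $Cn^{-3/4}\ell^{-1/2}$. Since $\av{1/(1+|M'|)}_0\le Cn^{-3/4}\log n$, we obtain $\pi\le Cn^{-3/4}\ell^{-1/2}$. This proves the lower bound.

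For the upper bounds, $H[Q]\le\log2+H[M]+H[S|M]$. Appendix~\ref{appU} shows that $H[M]\le\frac34\log n+C$ for every $J$, and that $H[M]\le\frac12\log n+C_\eta$ if $h_s\le1-\eta$. It is enough to check that $H[S|M]\le\frac12\log n+C$. For $\beta\le20$ this follows from $\av{|S-\ell M/n|}_0\le C\sqrt n$, the bound $p\le Cp_0$, and Eq.~(\ref{maxent}) applied conditionally on $M$. For $\beta\ge20$, either the variance bound preceding Eq.~(\ref{low}) applies to $|S|$, or $H[\bs]\le C$. \hfill$\square$

\paragraph{The cascade model (Proposition~\ref{cascade})}

Fix $\beta>1$. Under $p_0$, and hence under $p$, the ratio $|M|/n$ concentrates at the positive root $m_\beta$ of $m=\tanh\beta m$. Since $JN$ is bounded, $H[\bs]=\log Z-J\av Q$ differs by $o(n)$ from its value for the ferromagnet. So $h_s$ tends to the binary entropy of $(1+m_\beta)/2$, in bits. This limit runs from $1$ to $0$ as $\beta$ runs over $(1,\infty)$. By continuity, for large $n$ each $h_s\in[\eta,1-\eta]$ is attained with $\beta$ in a compact subset of $(1,\infty)$ that depends only on $\eta$. In the rest of this paragraph the constants depend on $\eta$.

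Consider $p_0$ with the variable $u$ of Eq.~(\ref{HS}). Except with probability $Ce^{-cn}$, we have $|M|\ge cn$, and $m=\tanh u$ satisfies $c\le|m|\le1-c$. Fix such a $u$, so that the spins are independent with mean $m$. Assume $r\ge1$. The number of leaves whose centre is positive is
\[
T=\sum_{j=1}^r2^{r-j}b_j ,
\]
where the $b_j$ are independent binomial variables with $j$ trials and success probability $(1+m)/2$. The values of $T$ and of $b_r,\ldots,b_{j+1}$ determine the parity of $b_j$, and either parity has probability at most $(1+|m|^j)/2$. Revealing $b_r,\ldots,b_1$ in this order gives
\[
p_0(T=t\,|\,u)\le2^{-r}\prod_{j\ge1}(1+|m|^j)\le C/L .
\]
Given the centres, $N$ is a sum of $L$ independent signs, with total mean $m(2T-L)$. By Eq.~(\ref{local}),
\[
p_0(N=x\,|\,u)\le\frac CL\sum_tL^{-1/2}e^{-c[x-m(2t-L)]^2/L}\le\frac CL .
\]
There are at least $n/2$ spins without links, and their sum has atoms at most $C/\sqrt n$. So the atoms of the pair $(M,N)$, given $u$, are at most $C/(L\sqrt n)$. If $r<1$, then $N=0$ and $F<16$, and the same holds with $L$ replaced by $1$.

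Since $|M|\ge cn$ and $|N|\le n$, each value of $Q$ arises from a bounded number of pairs $(M,N)$, by Eq.~(\ref{QMN}). Thus $\pi\le C/[\sqrt n\min(F,n)]$, and Eq.~(\ref{coll}) gives the result. \hfill$\square$

\paragraph{The ring model (Proposition~\ref{ring})}

{\em i) A circle of maxima.} Define
\[
a(\rho)=\int_0^{2\pi}\frac{d\theta}{2\pi}\log\cosh(\rho\cos\theta),\qquad
b(\rho)=\int_0^{2\pi}\frac{d\theta}{2\pi}\cos2\theta\,\log\cosh(\rho\cos\theta).
\]
We have $b(\rho)=\rho^2/8+O(\rho^4)$ near $0$, and $|b(\rho)|\le\rho$. If the vectors $(b(\rho),\rho b'(\rho))$ were all parallel, we would have $\rho b'=2b$ and hence $b=\rho^2/8$ for all $\rho$, a contradiction. So there are $\rho_1,\rho_2>0$ and real $c_1,c_2$ such that, with
\[
\mathcal A(v)=\frac12\sum_{l=1}^2a(\rho_l\sqrt v),\qquad
\mathcal B(v)=\frac12\sum_{l=1}^2c_l\,b(\rho_l\sqrt v),
\]
we have $\mathcal B(1)=\mathcal B'(1)=1$. Put $a_1=\mathcal A'(1)>0$.

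For a small constant $\epsilon>0$, let $\nu$ be the probability measure on $\mathbb R^2$ that gives mass $1/2$ to the circle of radius $\rho_l$, with angular density $(1+\epsilon c_l\cos2\theta)/2\pi$, for $l=1,2$. Let $\Gamma=2\,{\rm diag}(a_1+\epsilon,a_1-\epsilon)$. For $u=\sqrt v(\cos t,\sin t)$,
\[
\Phi(u)\equiv\int\log\cosh(\xi\cdot u)\,d\nu(\xi)-\frac12u^T\Gamma u
=\mathcal A(v)-a_1v+\epsilon[\mathcal B(v)-v]\cos2t .
\]
The function $\log\cosh\sqrt v$ has a negative second derivative, so $\mathcal A''<0$. Also $\mathcal A$ and $\mathcal B$ are $O(\sqrt v)$ at infinity. Hence $\mathcal A(1)+a_1(v-1)-\mathcal A(v)$ lies between two positive multiples of $(|u|-1)^2$, and $|\mathcal B(v)-v|\le C(|u|-1)^2$. For small $\epsilon$, with $\Phi_*=\mathcal A(1)-a_1$,
\begin{equation}
\label{flat}
c(|u|-1)^2\le\Phi_*-\Phi(u)\le C(|u|-1)^2\qquad\text{for all }u\in\mathbb R^2 .
\end{equation}
The gradient of $\Phi$ is Lipschitz and vanishes on the unit circle, so $|\nabla\Phi(u)|\le C\big||u|-1\big|$.

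Place $k/2$ of the vectors $\xi_i$ on each circle, at equally spaced quantiles of the angular density. Fix a constant $\beta_1\ge20$ that bounds $|\xi^T\Gamma^{-1}\xi'|$ for all $\xi,\xi'$ on the two circles. This completes the definition in Section~\ref{secring}. The error of a quantile sum is at most the total variation of the summand, so
\begin{equation}
\label{quant}
\begin{aligned}
\sum_i\log\cosh(\xi_i\cdot u)&=k\left[\Phi(u)+\tfrac12u^T\Gamma u\right]+O(1+|u|),\\
\sum_i\xi_i\tanh(\xi_i\cdot u)&=k\left[\nabla\Phi(u)+\Gamma u\right]+O(1+|u|).
\end{aligned}
\end{equation}

\medskip\noindent
{\em ii) The averaged model.} Write $Q=\bar Q+\delta Q$, where $\bar Q$ is the mean of $Q$ over the random signs, and let $\bar p\propto e^{J\bar Q}$. Then $J\bar Q=U_1+U_2+U_3+{\rm const}$, where
\[
U_1=\frac k2\phi^T\Gamma\phi,\qquad \phi=\frac1k\Gamma^{-1}\sum_{i\in\mathcal I_1}\xi_is_i,\qquad U_l=\frac J2M_l^2\quad(l=2,3),
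\]
and $M_l$ is the magnetisation of $\mathcal I_l$. The three groups are independent under $\bar p$.

Let $u$ be $\phi$ plus an independent Gaussian with covariance $(k\Gamma)^{-1}$. Given $u$, the spins of $\mathcal I_1$ are independent with means $\tanh(\xi_i\cdot u)$. By Eq.~(\ref{quant}), the density of $u$ is proportional to $e^{k\Phi(u)+O(1+|u|)}$. By Eq.~(\ref{flat}), the angle $t$ has a density between $c$ and $C$, and $\sqrt k(|u|-1)$ has a bounded fourth moment given $t$. The second line of Eq.~(\ref{quant}) and conditional independence then show that $\sqrt k\,|\phi-(\cos t,\sin t)|$ also has a bounded fourth moment given $t$. Therefore
\begin{equation}
\label{U1}
\av{\big[U_1-k(a_1+\epsilon\cos2t)\big]^2\ \Big|\ t}_{\bar p}\le Ck .
\end{equation}

As reference measure on $(u,\bs)$ we take $p_1=G(t)\,\bar p$, with $G$ proportional to $|\sin2t|$. This changes only the law of $t$, and it gives $z=\cos2t$ a bounded density. By Eq.~(\ref{U1}) and Chebyshev's inequality, for every $x$,
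\[
p_1\big(|U_1-x|\le\sqrt k\big)\le C\int\frac{dz}{1+(x-ka_1-k\epsilon z)^2/k}\le\frac C{\sqrt k}.
\]
The group $\mathcal I_2$ is a ferromagnet in its ordered phase. Stirling's formula gives
\[
p_1(|M_2|=x)\le Ck^{-1/2}e^{-c(x-km_{\beta_1})^2/k}.
\]
The map $x\mapsto Jx^2/2$ is bi-Lipschitz on $[km_{\beta_1}/2,k+1]$. So, for some $x_0$,
\[
p_1(|U_2-x|\le1)\le Ck^{-1/2}e^{-c(x-x_0)^2/k}+Ce^{-ck}.
\]
Summing over windows of length $\sqrt k$ for $U_1$, and using the independence of the three groups, we obtain
\begin{equation}
\label{spread}
p_1\big(|J\bar Q-x|\le1\big)\le C/k\qquad\text{for every }x .
\end{equation}

\medskip\noindent
{\em iii) The frozen group.} Let $X=(n_3-|M_3|)/2$ be the number of minority spins in $\mathcal I_3$. Its law is the same under $\bar p$ and $p_1$. For $x+1\le n_3/4$,
\[
\frac{\bar p(X=x+1)}{\bar p(X=x)}=\frac{n_3-x}{x+1}\,e^{-2J(n_3-2x-1)}\le\frac{n_3e^{-Jn_3}}{x+1}\le\frac k{x+1}.
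\]
So, conditioned on $X\le n_3/4$, the variable $X$ is dominated by a Poisson variable of mean $k$. As in Eq.~(\ref{ordered}), $\bar p(X>n_3/4)\le e^{-n_3}$. Hence
\begin{equation}
\label{minor}
\av{e^{\lambda X}}_{\bar p}\le e^{2\lambda k}+1\quad(0\le\lambda\le1),\qquad \bar p(X>3k)\le2e^{-k}.
\end{equation}

\medskip\noindent
{\em iv) The random signs.} A pair of $\mathcal I_3$ whose two spins agree does not contribute to $\delta Q(\bs)$. For fixed $\bs$, therefore, $\delta Q(\bs)$ is a sum of at most $C(k^2+kX)$ independent centred terms, each bounded by $2$. Write $\mathbb E_\sigma$ for the average over the signs. Hoeffding's lemma and Eq.~(\ref{minor}) give
\begin{equation}
\label{mgf}
\mathbb E_\sigma\av{e^{\pm2J\delta Q}}_{\bar p}\le C\av{e^{CX/k}}_{\bar p}\le C .
\end{equation}

Now draw $\bs$ and $\bs'$ independently from $p_1$, which does not depend on the signs. Except with probability $Ce^{-ck}$, both draws have $X\le3k$, and $\mathcal I_2$ contains at least $ck$ sites where they agree and at least $ck$ where they differ. The latter holds because, given the auxiliary variable of Eq.~(\ref{HS}) for $\mathcal I_2$, its spins are independent, with means bounded away from $\pm1$ except with probability $Ce^{-ck}$.

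For such draws, $\delta Q(\bs)-\delta Q(\bs')$ is a sum of at most $Ck^2$ independent centred terms bounded by $4$. At least $ck^2$ of the terms between $\mathcal I_1$ and $\mathcal I_2$ are uniform on $\{-2,2\}$. By Eq.~(\ref{local}), the probability over the signs that $Q(\bs)=Q(\bs')$ is at most
\[
\frac Ck\exp\left\{-c\,[\bar Q(\bs)-\bar Q(\bs')]^2/k^2\right\}.
\]
Since $J=\beta_1/k$, averaging over the draws with Eq.~(\ref{spread}) gives $\mathbb E_\sigma\pi\le C/k^2$. By Markov's inequality and Eq.~(\ref{mgf}), some realisation of the signs has $\pi\le C/k^2$ and $\av{e^{\pm2J\delta Q}}_{\bar p}\le C$ simultaneously.

Fix this realisation. Then $p=\Psi\bar p$ with $\Psi=e^{J\delta Q}/\av{e^{J\delta Q}}_{\bar p}$, and we extend $p$ to $(u,\bs)$ by the same formula. Jensen's inequality gives $\av{\Psi^2}_{\bar p}\le\av{e^{2J\delta Q}}_{\bar p}\av{e^{-2J\delta Q}}_{\bar p}\le C$. As $t$ has a bounded density under $\bar p$,
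\[
D_{\rm KL}(p\|p_1)=\av{\Psi\log(\Psi/G)}_{\bar p}
\le\log\av{\Psi^2}_{\bar p}+\av{\Psi^2}_{\bar p}^{1/2}\av{(\log G)^2}_{\bar p}^{1/2}\le C .
\]
Eq.~(\ref{coll}) now gives $H[Q]\ge2\log k-C$. Finally, Eq.~(\ref{HsJ}) holds for every model, and it implies $H[\bs]\ge cJk^2\ge ck$. \hfill$\square$

\end{document}
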